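\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The Query Complexity of Optimal Strategy-proof Mechanisms on Single-crossing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces one buyer whose preference over payments and winning probabilities is drawn from a closed interval of a rich single-crossing domain. No type is willing to pay more than $1$. Goswami (2024c) proposes a program for the optimal mechanism with a bounded number of bundles. We study how much of the domain such a computation must inspect. A query names a type and a set of bundles, and reveals the entire indifference curve through the type's best bundle in the set. For $l\ge3$ and small $\eps$, we show that $\Theta(\min\{l,1/\eps\}^2/\eps^2)$ queries are necessary and sufficient for a deterministic algorithm to find a finite menu, of any size, that earns within $\eps$ of the best menu with $l$ paid bundles. Against the unrestricted optimum this is $\Theta(\eps^{-4})$, whereas $O(1/\eps)$ queries suffice for quasilinear preferences. The lower bound holds for smooth preferences whose indifference curves have slopes within $O(\eps)$ of those of the linear model. For randomized algorithms we prove the tight bound $\Theta(\eps^{-2})$ for each fixed $l\ge3$, and the lower bound $\Omega(\eps^{-3})$ against the unrestricted optimum. On a union of two single-crossing domains, $2^{\Omega(1/\sqrt\eps)}$ queries are necessary even with randomization.
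\end{abstract}

\section{Introduction}

One seller has one object to sell to one buyer. An outcome is a bundle $(t,q)$: the buyer pays $t$ and wins with probability $q$. Her preference is private, and it need not be quasilinear. Goswami (2024c) studies this problem on closed intervals of rich single-crossing domains. That paper proves that an optimal mechanism exists among the strategy-proof and individually rational mechanisms with at most $l$ bundles. The proof reduces the problem to a program whose constraints are indifferences between consecutive bundles. The program is put forward as computationally tractable, and the question of how to solve it is left open.

The preferences in this model need not have a formula, so we measure cost by the number of indifference curves that an algorithm inspects. In one query the algorithm names a type and a set of bundles. It is shown the whole indifference curve through that type's best bundle in the set. This is one value of the \emph{indirect preference correspondence}, the object that Goswami uses to characterize strategy-proofness.

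Normalize the largest willingness to pay to be at most $1$. The task is to find a finite menu that earns within $\eps$ of the best menu with $l$ paid bundles, where $l=\infty$ stands for the unrestricted optimum. Write $\lambda=\min\{l,1/\eps\}$. We obtain three results.

\begin{enumerate}
\item A deterministic algorithm does this with $O(\lambda^2/\eps^2)$ queries, without any smoothness assumption. If its own menu must have at most $l$ paid bundles, then $O(\lambda^3/\eps^2)$ queries suffice (Theorem \ref{thm:upper}).

\item For $l\ge3$ and small $\eps$, every deterministic algorithm needs $\Omega(\lambda^2/\eps^2)$ queries. An algorithm that may fail with probability $\delta\le1/3$ needs $\Omega(\lambda\min\{\lambda,\log(1/\delta)\}/\eps^2)$ queries (Theorem \ref{thm:lower}).

\item Goswami (2024c, Section 3.2.3) also considers a union of two single-crossing domains, called slices. There, coming within $\eps$ of the best menu requires $2^{\Omega(1/\sqrt\eps)}$ queries, even with randomization (Theorem \ref{thm:two}).
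\end{enumerate}

Thus, on one slice, the deterministic cost of approximating the unrestricted optimum is polynomial in $1/\eps$, with exponent exactly four. For quasilinear preferences the exponent is at most one. The difference already appears for smooth preferences whose indifference curves have nearly the same slopes as those of $\theta q-t$. On two slices no polynomial bound is possible.

The quantity $(\lambda/\eps)^2$ has a geometric explanation. Revenue is the area under a staircase in the square of types and payments, and each step of the staircase may lose an area of order $\eps/\lambda$. A set of $O(\lambda/\eps)$ points meets every rectangle of that area, and revenue has $O(\lambda/\eps)$ relevant levels. One curve for each point and each level is enough. For the lower bound we construct a domain with $\Omega(\lambda^2/\eps^2)$ places where revenue could be hidden, such that any one indifference curve visits at most $51$ of them.

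Section \ref{sec:pre} contains the definitions. Section \ref{sec:upper} gives the algorithms, Section \ref{sec:lower} the lower bound, and Section \ref{sec:two} the result for two slices. Section \ref{sec:con} says what remains open. Proofs that are not in the text are in the two appendices.

\subsection{Related Literature}

The model is that of Goswami (2024a, 2024c). Goswami (2024b) shows, by rounding payments down, that finite range mechanisms approximate the optimal revenue. We use the same rounding. These papers do not bound the cost of finding a mechanism. Implementability without quasilinearity is studied by Guesnerie and Laffont (1984), N\"oldeke and Samuelson (2018), and Kazumura, Mishra and Serizawa (2020).

The closest algorithmic results that we know concern quasilinear preferences. For $\theta q-t$ a posted price is optimal (Myerson, 1981). Babaioff, Dobzinski and Ron (2023) give a truthful approximation scheme for welfare in single-crossing multi-unit auctions, with an oracle that is indexed by type, as ours is. Balcan, Pagare and Singh (2026) and Liu, Ma and Xiao (2026) compute approximately optimal menus in other screening models by dynamic programming. The query complexity of revenue maximization is studied by Chen, Li, Li and Lu (2018), Paes Leme, Sivan, Teng and Worah (2021), and Jin, Tang, Wang and Zhang (2026). In these three papers the form of the utility function is known and the distribution is unknown. Here the preferences themselves are unknown. We know of no earlier query bounds for non-quasilinear single-crossing domains.

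We borrow several tools. Indexing a dynamic program by the value collected goes back to knapsack algorithms such as Ibarra and Kim (1975). Our point set is that of Hammersley (1960), and its property of meeting all large rectangles is classical; see Rote and Tichy (1996). Hiding a small gain on a flat revenue curve is familiar from Kleinberg and Leighton (2003). The device that confines our indifference curves is the phase locking of Adler (1946). The weights $B\pm\alpha_j$ in Appendix 2 come from the standard hardness proof for knapsack with two constraints; see Kellerer, Pferschy and Pisinger (2004, Chapter 9).

\section{Preliminaries}\label{sec:pre}

Let $\mathbb Z=[0,\infty[\times[0,1]$ be the set of bundles. We call $t$ the \emph{price} of $(t,q)$, and call the bundle \emph{paid} if $t>0$. A preference $R$ is a complete and transitive relation on $\mathbb Z$, with strict part $P$ and indifference $I$. It is \emph{CM} if it is continuous, strictly decreasing in $t$ and strictly increasing in $q$.

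\begin{defn}[Rich single-crossing domain]
A set of CM preferences is \emph{single-crossing} if indifference curves of distinct members share at most one bundle. It is \emph{rich} if, whenever $t<t'$ and $q<q'$, some member is indifferent between $(t,q)$ and $(t',q')$.
\end{defn}

We use two facts from Goswami (2024c, Theorem A.1 and Lemma 3.2). Such a domain has an order that makes it order isomorphic to the real line. If one member weakly prefers the dearer of two bundles, then every higher member strictly prefers it.

\begin{defn}[Instance]
An \emph{instance} is a closed interval $[\underline R,\overline R]$ of a rich single-crossing domain, with a non-atomic prior $\mu$ that gives positive probability to every non-degenerate subinterval. Money is normalized so that $(0,0)\,\overline R\,(1,1)$.
\end{defn}

We name each preference by its \emph{type} $w=\mu([R,\overline R])$ and write it as $R_w$. Thus $w$ is uniform on $[0,1]$, and a smaller $w$ is more eager to buy. The second fact above reads
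\begin{equation}\label{sc}
t<t',\quad (t',q')\,R_w\,(t,q),\quad v<w\quad\Longrightarrow\quad (t',q')\,P_v\,(t,q).
\end{equation}

A \emph{mechanism} is a map $F(w)=(t(w),q(w))$. All our mechanisms are \emph{strategy-proof}, $F(w)R_wF(v)$ for all $v,w$, and \emph{individually rational}, $F(w)R_w(0,0)$ for all $w$. By \eqref{sc} and the normalization, $t(w)$ is non-increasing and at most $1$. The revenue is $E[F]=\int_0^1t(w)\,dw$.

A \emph{menu} is a finite set $M\subseteq\mathbb Z$ that contains $(0,0)$. Letting each type choose a best bundle gives a mechanism. Only finitely many types face a tie, so its revenue $E[M]$ is well defined. Let $\OPT_l$ be the supremum of $E[M]$ over menus with at most $l$ paid bundles, and let $\OPT_\infty$ be the supremum of $E[F]$ over all mechanisms. The value of the program with $l$ bundles in Goswami (2024c, Theorem 3.3) lies between $\OPT_{l-1}$ and $\OPT_l$. We call a menu \emph{$(l,\eps)$-optimal} if $E[M]\ge\OPT_l-\eps$.

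\begin{defn}[Query]
A \emph{query} is a type $w$ together with a non-empty compact set $A\subseteq\mathbb Z$. Its answer is the indifference curve of $R_w$ through a best bundle of $A$. A \emph{point query} is a type $w$, a bundle $z$ and a price $t$. Its answer is the $q$ with $(t,q)I_wz$, or the information that there is none.
\end{defn}

A query with $A=\{z\}$ answers all point queries at $(w,z)$, and a query with two bundles compares them. Algorithms may choose their queries adaptively, and they return a menu. Computation between queries is free. Our algorithms use only finite sets $A$.

The following objects play the role of feasible points of Goswami's program.

\begin{defn}[Chain]
A \emph{chain} with $p\ge0$ steps consists of bundles $z_k=(t_k,q_k)$ with $t_0<\dots<t_p$, and types $w_1\ge\dots\ge w_p$, such that $z_kR_{w_k}z_{k-1}$ for $1\le k\le p$. Its \emph{value} is $\sum_kw_k(t_k-t_{k-1})$. It is \emph{rooted} if $t_0=0$.
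\end{defn}

\begin{lemma}\label{lem:chain}
(i) For a rooted chain, the menu $\{(0,0),z_1,\dots,z_p\}$ earns at least the value of the chain.

(ii) Let $F$ be a mechanism. If $0=t_0<\dots<t_p$, $w_1\ge\dots\ge w_p$, and $t_k\le t(w_k)$ for $1\le k\le p$, then there is a chain that starts at $(0,0)$ and has these prices and types.
\end{lemma}

We construct domains from the slopes of their indifference curves.

\begin{lemma}\label{lem:field}
Let $J$ be a non-degenerate compact interval. Let $\sigma(a,t,q)$ be continuous on $J\times\mathbb R^2$, bounded between two positive constants, uniformly Lipschitz in $q$, and strictly increasing in $a$. Call a solution of $dq/dt=\sigma(a,t,q)$ an \emph{$a$-curve}. Let preference $a$ rank bundles by the value at $t=0$ of the $a$-curve through them. These preferences form a closed interval of a rich single-crossing domain, in which a smaller $a$ is more eager to buy.
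\end{lemma}

\begin{proof}[Proofs]
See Appendix 1.
\end{proof}

\begin{remark}\label{rem:same}
In such a domain the answer to a query is the part in $\mathbb Z$ of the highest $a$-curve that meets $A$. If we change $\sigma(a,\cdot,\cdot)$ without changing it along this curve, then the curve is still an $a$-curve, and $A$ still lies on or below it. Hence the answer does not change.
\end{remark}

\section{Computing Optimal Mechanisms}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $1\le l\le\infty$, $0<\eps\le1$ and $\lambda=\min\{l,1/\eps\}$. A deterministic algorithm finds an $(l,\eps)$-optimal menu on every instance with $O(\lambda^2/\eps^2)$ queries. With $O(\lambda^3/\eps^2)$ queries it finds one that has at most $l$ paid bundles.
\end{theorem}

Put $n=\lceil2/\eps\rceil$, $G=\{0,1/n,\dots,1\}$ and $m=\min\{l,n\}\le3\lambda$. Let $N=2^d$ be the least power of two that is at least $34m/\eps$. The Hammersley set is
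\[
H=\{(i/N,\,i^*/N)\mid 0\le i<N\},
\]
where $i^*$ is obtained by reversing the $d$ binary digits of $i$. We read its points as pairs of a type and a price. Their types are distinct.

\begin{lemma}\label{lem:anchor}
Let $F$ be a mechanism with at most $l$ positive prices, or any mechanism if $l=\infty$. There is a rooted chain with $p\le m$ steps, prices in $G$ and strictly decreasing types, such that
\begin{itemize}
\item[(i)] for each step $k$ there is $\tau_k\in[t_{k-1},t_k]$ with $(w_k,\tau_k)\in H$;
\item[(ii)] its value is at least $E[F]-1/n-16m/N$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The algorithm keeps a list of chains with prices in $G$, and extends them towards lower prices. At the start the list holds the chains with no steps that consist of a bundle $(t,1)$, $t\in G$. There is one round for each $(w,\tau)\in H$, in increasing order of $w$. In this round, do the following for each $r\in\{0,1/N,\dots,1\}$.

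\begin{enumerate}
\item Call a chain \emph{eligible} if it was listed before this round, and its first price $t$ and its value $v$ satisfy $t\ge\tau$ and $v+wt\ge r$. If no chain is eligible, go to the next $r$.
\item Query type $w$ on the set of first bundles of the eligible chains. Select an eligible chain whose first bundle $z^*=(t^*,q^*)$ lies on the answer.
\item For each bundle $z$ on the answer whose price is in $G$ and is below $t^*$, list the chain obtained by putting $z$ in front of the selected chain, with type $w$ for the new step.
\end{enumerate}

The new objects are chains because the types of earlier rounds are smaller than $w$. At the end, return the menu of a listed rooted chain of largest value. There are at most $N(N+1)=O(\lambda^2/\eps^2)$ queries.

Fix $F$ and the chain $z_0,\dots,z_p$ of Lemma \ref{lem:anchor}. We claim that before the round of $w_k$, or at the end if $k=0$, the list holds a chain that starts at some $(t_k,q')$ with $q'\ge q_k$ and has value
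\[
v\ \ge\ \sum_{i>k}w_i(t_i-t_{i-1})-\frac{p-k}{N}.
\]
For $k=p$ the initial list has such a chain. Suppose the claim holds for some $k\ge1$. Since $0\le v\le1-t_k$, we have $v+w_kt_k\in[0,1]$. Let $r$ be this number rounded down to a multiple of $1/N$. In the round of $(w_k,\tau_k)$ our chain is eligible for $r$. Therefore the selected chain, of value $v^*$ say, satisfies
\[
z^*\,R_{w_k}\,(t_k,q')\,R_{w_k}\,z_k\,R_{w_k}\,z_{k-1}.
\]
Also $t^*\ge\tau_k\ge t_{k-1}$, so $(t_{k-1},q^*)R_{w_k}z^*$. By continuity the answer contains a bundle $(t_{k-1},q'')$ with $q''\ge q_{k-1}$. After the round the list holds a chain that starts at this bundle; it is the selected chain itself if $t^*=t_{k-1}$. Its value is
\[
v^*+w_k(t^*-t_{k-1})\ \ge\ r-w_kt_{k-1}\ \ge\ v+w_k(t_k-t_{k-1})-1/N.
\]
If $k\ge2$, then the round of $w_{k-1}>w_k$ comes later. This proves the claim for $k-1$.

By the case $k=0$ and Lemma \ref{lem:chain}(i), the returned menu earns at least $E[F]-1/n-17m/N\ge E[F]-\eps$. Taking the supremum over $F$ proves the first statement.

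For the second statement, carry out 1--3 separately for each $j=0,\dots,m-1$, admitting only chains with at most $j$ steps. Then every listed chain has at most $m$ steps. The same induction, with $j=p-k$, gives a chain as in the claim with at most $p-k$ steps.
\end{proof}

For $l=\infty$ the same bound can be reached with point queries, and then it bounds the running time too.

\begin{prop}\label{prop:point}
A deterministic algorithm finds an $(\infty,\eps)$-optimal menu with $O(\eps^{-4})$ point queries, comparisons and table operations. It consults only $O(1/\eps)$ types.
\end{prop}

\begin{proof}
See Appendix 1.
\end{proof}

\begin{remark}
A quasilinear preference $v(q)-t$ is determined by its indifference curve through $(0,0)$. So if all types are known to be quasilinear, then $O(1/\eps)$ queries suffice to run the algorithm of Proposition \ref{prop:point}.
\end{remark}

\section{A Lower Bound on Rich Single-crossing Domains}\label{sec:lower}

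\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $3\le l\le\infty$, $0<\eps\le10^{-7}$, $0\le\delta\le1/3$ and $\lambda=\min\{l,1/\eps\}$. Suppose that on every instance a randomized algorithm makes at most $Q$ queries and returns an $(l,\eps)$-optimal menu with probability at least $1-\delta$. Then
\[
Q\ \ge\ c\,\frac{\lambda\,\min\{\lambda,\log(1/\delta)\}}{\eps^2},
\]
where $\log(1/0)=\infty$. This remains true if the algorithm has to work only on instances as in Lemma \ref{lem:field} with $J=[1,4]$, a fixed known prior on $a$, and a $C^\infty$ function $\sigma$ that satisfies $|\sigma(a,t,q)-a|\le10^4\eps$.
\end{theorem}

Note that $\sigma=a$ gives the linear preferences $\theta q-t$ with $\theta=1/a$. Theorems \ref{thm:upper} and \ref{thm:lower} together give the following.

\begin{cor}
Let $l\ge3$ and $\eps\le10^{-7}$. The deterministic query complexity of finding an $(l,\eps)$-optimal menu is $\Theta(\lambda^2/\eps^2)$. For $l=\infty$ it is $\Theta(\eps^{-4})$. For each fixed finite $l$ the complexity is $\Theta(\eps^{-2})$, whether or not failure with probability $1/3$ is allowed, and whether or not the returned menu must have at most $l$ paid bundles.
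\end{cor}

\subsection{The Domains}

Put $n=\lfloor10^{-5}/\eps\rfloor$ and $k=\min\{l-2,\lfloor n/12\rfloor\}$. Thus $k\ge1$ and $k=\Omega(\lambda)$. We fix the prior by giving preference $a\in[1,4]$ the type
\[
w(a)=\min\{a/4,\ (a-1)/2\}.
\]
So $w(a)\le a/4$, with equality on $[2,4]$. In the linear model every posted price in $[1/4,1/2]$ then earns $1/4$.

Let $\gamma=0.001$ and $\rho=0.021$. Fix non-negative $C^\infty$ functions on $\mathbb R$ as follows.
\begin{itemize}
\item $\chi\le1$ is supported in $]-\frac12,\frac12[$, equals $1$ on $[-0.1,0.1]$, and $|\chi'|\le3$.
\item $\psi\le0.05$ has period $1$, vanishes on $[-\frac14,\frac14]$, and $\psi(\frac12)=0.05$.
\item $\xi\le1$ is supported in $]-0.03,-0.01[$, $\xi(-0.02)=1$, and $|\xi'|\le200$.
\item $\beta\le2$ is supported in $]0,1[$ and has integral $1$.
\item $\zeta\le1$ is supported in $]-\frac14,\frac14[$ and equals $1$ on $[-\frac18,\frac18]$.
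\end{itemize}
For integers $i$ with $2n<i<3n$ we use the coordinates
\[
x=8kt-k,\qquad y_i=8knq-ix-\rho i.
\]
Along a curve of slope $\sigma$ we have $dy_i/dx=n\sigma-i$.

A \emph{cell} is a triple of integers $(i,j,b)$ with $2n<i<3n$ and $0\le j<k$. Its \emph{box} is the set of $(a,t,q)$ with
\[
-0.03<na-i<-0.01,\qquad j<x<j+1,\qquad |y_i-b|<1/4.
\]
The boxes are disjoint. An $a$-curve \emph{visits} a cell if $(a,t,q)$ is in its box for some point $(t,q)$ of the curve. For a finite set $S$ of cells define
\begin{equation}\label{field}
\sigma_S=a+\frac1n\sum_{2n<i<3n}\chi(na-i)\psi(y_i)-\frac\gamma n\sum_{(i,j,b)\in S}\xi(na-i)\beta(x-j)\zeta(y_i-b).
\end{equation}
The first sum builds barriers that confine the indifference curves. The second makes the buyer slightly more willing to pay inside the boxes of $S$.

In each sum the terms have disjoint supports. Hence $|\sigma_S-a|\le0.05/n\le10^4\eps$, and
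\[
\partial\sigma_S/\partial a\ \ge\ 1-3\cdot0.05-0.001\cdot200\cdot2\ >\ 0.
\]
Also $\sigma_S=a$ for $a\in[1,2]\cup[3,4]$, so preference $1$ is indifferent between $(0,0)$ and $(1,1)$. By Lemma \ref{lem:field} we obtain an instance $\mathcal D_S$ of the kind described in the theorem. The first lemma says that a query to $\mathcal D_\emptyset$ reveals little.

\begin{lemma}\label{lem:visit}
In $\mathcal D_\emptyset$ every $a$-curve visits at most $51$ cells.
\end{lemma}

\begin{proof}
Suppose the curve visits $(i,j,b)$. Then $i$ is determined by $a$, and $\alpha=na-i$ lies in $]-0.03,-0.01[$. Along the curve
\[
dy_i/dx=\alpha+\psi(y_i).
\]
This equation is scalar and autonomous, so $dy_i/dx$ has a constant sign. The sign is negative, since $\psi=0$ on the strip $|y_i-b|<1/4$. The right side is positive at $y_i=b\pm1/2$. Hence the curve stays between these two levels, and meets no strip with another $b$. It crosses its own strip once, at a speed greater than $0.01$, and so during an interval of $x$ of length less than $50$. This leaves at most $51$ values of $j$.
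\end{proof}

\subsection{Revenue in the Domains}

We group cells into tracks that a menu can follow. Take integers $i_0$ and $r$ with
\[
2n+k\le i_0<3n,\qquad Y_0:=r+\rho i_0\in[3kn,4kn[.
\]
For $0\le j<k$ put $i_j=i_0-j$ and $Y_{j+1}=Y_j+i_j-\rho$. For $0\le j\le k$ let $z_j$ be the bundle with $x=j$ and $8knq=Y_j$. These bundles have $q\le7/8$. Since $Y_j-\rho i_j$ is an integer, so is $b_j:=y_{i_j}(z_j)$. Moreover
\begin{equation}\label{drop}
y_{i_j}(z_{j+1})=b_j-\rho.
\end{equation}
The \emph{track} of $(i_0,r)$ is the set of the $k$ cells $(i_j,j,b_j)$. The integer $b_j-r$ depends only on $i_0$ and $j$, so any cell of a track determines $i_0$ and $r$. Hence there are $(n-k)kn\ge kn^2/2$ tracks, and they are pairwise disjoint.

\begin{lemma}\label{lem:gain}
If $S$ is a subset of a track, then in $\mathcal D_S$ we have
\[
\OPT_{k+2}\ \ge\ \frac14+\frac{\gamma|S|}{32kn}.
\]
\end{lemma}

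A menu can earn more than $1/4$ only if it is aimed at the cells of $S$.

\begin{lemma}\label{lem:aim}
For every menu $M$ there is a set $\mathcal U(M)$ of cells, with at most $3k$ cells for each pair $(i,j)$, such that $E[M]\le1/4$ in $\mathcal D_S$ whenever $S\cap\mathcal U(M)=\emptyset$.
\end{lemma}

\begin{proof}[Proofs]
See Appendix 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose a track uniformly at random, and let $S$ be a uniformly random subset of it with $\lceil k/2\rceil$ cells. By Lemma \ref{lem:gain}, in $\mathcal D_S$,
\[
\OPT_l\ \ge\ \frac14+\frac1{64000\,n}\ >\ \frac14+\eps.
\]

Fix the random choices of the algorithm and run it on $\mathcal D_\emptyset$. Let $M$ be its output, and let $\mathcal T$ be the set of cells visited by the curves that answer its queries. By Lemma \ref{lem:visit}, $|\mathcal T|\le51Q$. If $S$ avoids $\mathcal T$, then by Remark \ref{rem:same} the run on $\mathcal D_S$ is identical. If $S$ also avoids $\mathcal U(M)$, then by Lemma \ref{lem:aim} that run fails.

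For each $i_0$, at most $3k^2$ of the $kn$ tracks meet $\mathcal U(M)$. This is a fraction of at most $3k/n\le1/4$. Put $u=408Q/(kn^2)$. Since tracks are disjoint, a random track has at most $u/4$ cells of $\mathcal T$ on average. So at most a quarter of the tracks have more than $u$ such cells. Hence at least half of the tracks avoid $\mathcal U(M)$ and have at most $u$ cells of $\mathcal T$.

Suppose $u\le k/4$. On such a track with $v\le u$ cells of $\mathcal T$, the set $S$ avoids them with probability
\[
\prod_{s=0}^{v-1}\frac{\lfloor k/2\rfloor-s}{k-s}\ \ge\ 4^{-v}\ \ge\ 4^{-u}.
\]
Averaging over the random choices of the algorithm gives $\delta\ge\frac12\,4^{-u}$. Thus, whether or not $u\le k/4$,
\[
Q\ \ge\ \frac{kn^2}{408}\,\min\Big\{\frac k4,\ \log_4\frac1{2\delta}\Big\}.
\]
Finally $k=\Omega(\lambda)$, $n=\Omega(1/\eps)$, and $\log\frac1{2\delta}\ge\frac13\log\frac1\delta$ for $\delta\le1/3$.
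\end{proof}

\begin{remark}
In $\mathcal D_\emptyset$ the posted price $1/2$ earns $1/4$, and by Lemma \ref{lem:aim} no menu earns more. The proof shows that $\Omega(\eps^{-4})$ indifference curves are needed even to verify that this price is $(\infty,\eps)$-optimal. This holds also for a seller who has correctly guessed the whole domain.
\end{remark}

\section{Extending the Domain to Two Slices}\label{sec:two}

A \emph{two-slice instance} is a pair of instances. The buyer is drawn from each with probability $1/2$, and her slice is private. A menu earns the average of its two revenues. A query may be addressed to either slice.

\begin{theorem}\label{thm:two}
Let $h\ge1$ be an integer and $\eps\le1/(27(2h+1)^2)$. Suppose that on every two-slice instance a randomized algorithm makes at most $Q$ queries and, with probability at least $2/3$, returns a menu whose revenue is within $\eps$ of the supremum over all menus. Then $Q\ge\frac23\,2^h-1$. Hence $Q=2^{\Omega(1/\sqrt\eps)}$ as $\eps\to0$.
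\end{theorem}

\begin{proof}
We outline the idea here; the proof is in Appendix 2. In each slice there are $2h$ groups of types that can be charged one extra unit of money, at a cost in winning probability. Incentive constraints across the slices force a good menu to charge the same $h$ groups in both. One slice then needs the sum of certain weights of these groups to be at least a number $K$, and the other needs it to be less than $K$. A narrow band of perturbed indifference curves removes the conflict for exactly one of $2^h$ sets of groups. Each query can inspect only one candidate band.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The ordinal single-crossing property is enough to compute nearly optimal mechanisms at polynomial cost. We have determined the deterministic number of queries up to a constant factor, for $l\ge3$ and output menus of any size. The property does not give the low cost of the quasilinear model, and the polynomial bound is lost when a second slice is added.

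Some gaps remain. For randomized algorithms that may fail with probability $1/3$, our bounds are $\Omega(\lambda/\eps^2)$ and $O(\lambda^2/\eps^2)$, so they match only for bounded $l$. For deterministic algorithms that must return at most $l$ paid bundles, our bounds also differ by a factor $\lambda$. We do not prove a matching upper bound for two slices. Finally, the income effects in \eqref{field} change sign on a fine scale. We do not know the exponent for domains with positive income effects, the case emphasized by Kazumura, Mishra and Serizawa (2020).

\section*{Appendix 1}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
(i) If $w<w_k$, then \eqref{sc} gives $z_kP_wz_{k-1}P_w\cdots P_wz_0R_w(0,0)$. So the buyer pays at least $t_k$ with probability at least $w_k$. Multiply by $t_k-t_{k-1}$ and add over $k$.

(ii) For $k\ge1$, type $w_k$ weakly prefers $(t_k,q(w_k))$ to $F(w_k)$, and $F(w_k)$ to $(0,0)$ and hence to $(t_k,0)$. By continuity there is a bundle $z_k$ of price $t_k$ with $z_kI_{w_k}F(w_k)$. Put $z_0=(0,0)$. Individual rationality gives $z_1R_{w_1}z_0$.

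For $k\ge2$ we have $F(w_{k-1})R_{w_k}z_{k-1}$. This is immediate if $w_k=w_{k-1}$ or $z_{k-1}=F(w_{k-1})$. Otherwise $t_{k-1}<t(w_{k-1})$, and it follows from \eqref{sc}. Strategy-proofness now gives
\[
z_k\,I_{w_k}\,F(w_k)\,R_{w_k}\,F(w_{k-1})\,R_{w_k}\,z_{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:field}]
Extend the family by the slopes $c\,\sigma(\min J,\cdot,\cdot)$ for $0<c<1$ and $c\,\sigma(\max J,\cdot,\cdot)$ for $c>1$. The extended family is continuous and strictly increasing in its parameter. Its curves exist for all $t$, are unique, are strictly increasing, and depend continuously on the initial point and on the parameter. Hence each preference is CM, and its indifference curves are the parts of its curves in $\mathbb Z$.

Take curves of two different parameters. At every zero of their difference, the derivative of the difference has the same strict sign. So they meet at most once, and the smaller parameter is the more eager one. Finally, let $t<t'$ and $q<q'$. The value at $t'$ of the curve through $(t,q)$ tends to $q$ as $c\to0$ and to $\infty$ as $c\to\infty$. It therefore equals $q'$ for some parameter, which proves richness.
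\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
A product of two half-open dyadic subintervals of $[0,1[$, of lengths $2^{-e}$ and $2^{e-d}$, contains a point of $H$. Indeed, it prescribes the first $e$ and the last $d-e$ digits of $i$. An open interval contains a dyadic interval of more than a quarter of its length. Hence $H$ meets every open axis-parallel rectangle in $[0,1]^2$ of area at least $16/N$.

Round the prices of $F$ down to $G$. Let $s_1<\dots<s_g$ be the positive values obtained, so that $g\le m$, and put $s_0=0$. Let $u_k$ be the probability that $t(w)\ge s_k$. Every $w<u_k$ pays at least $s_k$, and
\[
\sum_ku_k(s_k-s_{k-1})\ \ge\ E[F]-1/n.
\]
Let $v_k$ be the largest type of a point of $H$ in $[0,u_k[\times[s_{k-1},s_k]$, or $0$ if there is no such point. By the first paragraph, $(u_k-v_k)(s_k-s_{k-1})\le16/N$.

Keep the indices $k$ with $v_k>\max\{0,v_{k+1},\dots,v_g\}$. Their types $v_k$ decrease strictly, and $s_k\le t(v_k)$. Lemma \ref{lem:chain}(ii) gives a rooted chain with these prices and types. The step that ends at $s_k$ covers $[s_{k-1},s_k]$, so (i) holds. The value of the chain is
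\[
\sum_{k=1}^g\Big(\max_{i\ge k}v_i\Big)(s_k-s_{k-1})\ \ge\ \sum_{k=1}^gv_k(s_k-s_{k-1})\ \ge\ E[F]-\frac1n-\frac{16m}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:point}]
Let $n=\lceil2/\eps\rceil$. For $0\le i,j\le n$ and $0\le r\le n^2$, consider the chains that start at $(0,0)$, have prices $0,1/n,\dots,j/n$, have types in $\{i/n,(i+1)/n,\dots,1\}$, and have value $r/n^2$. Let $D(i,j,r)$ be the least final $q$ of such a chain, or $\infty$ if there is none.

Let $\phi_{ij}(q)$ be the $q'$ with $(j/n,q')\,I_{i/n}\,((j-1)/n,q)$, and let it be $\infty$ if there is none or if $q=\infty$. This function is non-decreasing, and a step of type $i/n$ from $q$ to $q'$ is allowed exactly when $q'\ge\phi_{ij}(q)$. According to whether the last type exceeds or equals $i/n$, we get for $j\ge1$
\[
D(i,j,r)=\min\big\{D(i+1,j,r),\ \phi_{ij}(D(i,j-1,r-i))\big\}.
\]
Here $D(i,0,0)=0$, while the other entries with $j=0$ and the entries out of range are $\infty$. Each of the $O(n^4)$ entries takes at most one point query. Return the menu of a chain that attains a finite entry with the largest $r$.

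Let $F$ be any mechanism. For each $j\ge1$ with $t(0)\ge j/n$, let $w_j$ be the largest multiple of $1/n$ in $[0,1]$ with $t(w_j)\ge j/n$. The buyer pays at least $j/n$ with probability at most $w_j+1/n$. Hence $\sum_jw_j/n\ge E[F]-2/n$. By Lemma \ref{lem:chain}(ii) a chain with these prices and types exists. By Lemma \ref{lem:chain}(i) the returned menu earns at least $E[F]-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
We build a chain through the bundles $z_0,\dots,z_k$ of the track. The linear preference $a=Y_0/(kn)\in[3,4[$ is indifferent between $(0,0)$ and $z_0$. For the step from $z_j$ to $z_{j+1}$, note that $(i_j,j,b_j)$ is the only cell of the track with first entry $i_j$. On $[b_j-\rho,b_j]$ we have $\psi(y)=0$ and $\zeta(y-b_j)=1$.
\begin{itemize}
\item If the cell is not in $S$, take $a=(i_j-\rho)/n$. Its curve from $z_j$ satisfies $dy_{i_j}/dx=-\rho$ for $j\le x\le j+1$.
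\item If the cell is in $S$, take $a=(i_j-\rho+\gamma)/n=(i_j-0.02)/n$. Its curve from $z_j$ satisfies $dy_{i_j}/dx=-0.02-\gamma\beta(x-j)$ for $j\le x\le j+1$.
\end{itemize}
In both cases $y_{i_j}$ falls by $\rho$, so by \eqref{drop} the curve reaches $z_{j+1}$. Finally follow the line of slope $a=2$ from $z_k$ up to $q=1$.

The $k+2$ values of $a$ decrease and lie in $[2,4]$. So we have a rooted chain of value $\frac14\sum a\,\Delta t$, where $\Delta t$ and $\Delta q$ denote the increments in a step. In a step through a cell of $S$ we have $a\,\Delta t=\Delta q+\gamma/(8kn)$. In every other step $a\,\Delta t=\Delta q$. Since $\sum\Delta q=1$, Lemma \ref{lem:chain}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aim}]
Delete from $M$ the bundles with price above $1$, which nobody chooses. For $0\le t\le1$ put
\[
U(a,t)=\max_{(t',q')\in M}\{q'+a(t-t')\}.
\]
This function is $1$-Lipschitz in $a$ and does not depend on $S$. Let $\mathcal U(M)$ consist of the cells whose box has a point with $|q-U(a,t)|\le0.05/n$.

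At such a point $|q-U(i/n,t)|\le0.08/n$. The graph of $U(i/n,\cdot)$ is a line of slope $i/n$, on which $y_i$ is constant. So $b$ is within $0.64k+1/4$ of this constant. This leaves at most $1.28k+1.5\le3k$ values of $b$.

Now let $S\cap\mathcal U(M)=\emptyset$. Let $(t_1,q_1),\dots,(t_p,q_p)$ be the paid bundles that are chosen in $\mathcal D_S$, in increasing order of price, and put $(t_0,q_0)=(0,0)$. Suppose preference $a$ chooses $(t_r,q_r)$. Its curve through this bundle is the pointwise maximum of the $a$-curves through the bundles of $M$. Since $|\sigma_S-a|\le0.05/n$, this curve is within $0.05/n$ of $U(a,\cdot)$ on $[0,1]$. It therefore visits no cell of $S$, and by \eqref{field} its slope is at least $a$. The bundle $(t_{r-1},q_{r-1})$ lies on or below it. Hence
\[
q_r-q_{r-1}\ \ge\ a\,(t_r-t_{r-1}).
\]
This inequality also holds for the supremum $a_r$ of all such $a$. The buyer pays at least $t_r$ with probability $w(a_r)\le a_r/4$. Therefore $E[M]\le\frac14\sum_ra_r(t_r-t_{r-1})\le q_p/4\le1/4$.
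\end{proof}

\section*{Appendix 2}

We prove Theorem \ref{thm:two}. The notation is local to this appendix. Put $m=2h+1$, $\eta=1/(100m^3)$ and $\omega_j=1-j/m$. We work in units in which $q$ ranges over $[0,L]$ and nobody pays more than $2m+1$. At the end we divide $q$ by $L$ and $t$ by $2m+1$. The bracket $[\,\cdot\,]$ around a statement denotes its indicator.

\medskip\noindent{\bf Step 1: The slices.}
The slices are labelled $s\in\{+,-\}$. Put $\alpha_j=\alpha_{h+j}=2^{j+2}$ for $1\le j\le h$, and $K=\alpha_1+\dots+\alpha_h$. Let $W=[2h+\frac54,2h+\frac74]$. Choose non-decreasing continuously differentiable functions $C^\pm$ on $\mathbb R$, with bounded derivatives and $C^\pm(0)=0$, such that
\begin{itemize}
\item[(a)] $C^--C^+$ equals $2K+3$ at $i$ and $-(2K+3)$ at $i-\eta$, for $i=2,\dots,2m-1$;
\item[(b)] on $[2m-\frac12,\infty[$ they equal constants $c^\pm$ with $c^--c^+=2K-1$;
\item[(c)] the derivative of $C^+$ is at least $4$ on $W$.
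\end{itemize}
To obtain them, choose their difference first, constant from $2m-\frac34$ onwards, and then add a sufficiently steep common function. Let $B$ be a multiple of $8$ and define
\[
L=c^++hB+K-\tfrac12=c^-+hB-K+\tfrac12,\qquad b_j^\pm=B\pm\alpha_j.
\]
We take $B$ so large that $(h+1)(B-K)>L$.

Let $\pi\ge0$ be continuous, supported in $]0,\eta[$, with integral $1$. Let $g$ be continuous and non-decreasing, equal to $0$ on $]-\infty,0]$ and to $1$ on $[\eta,\infty[$. For $w$ uniform on $[0,1]$, the \emph{reference slopes} are
\begin{align*}
\sigma^s(w,t,q)={}&(C^s)'(t)+\eta(1+w)+2L\,\pi(t-2m)\\
&+\sum_{j=1}^{2h}g(w-\omega_j)\big(b_j^s\,\pi(t-2j)+2L\,\pi(t-2j-1)\big).
\end{align*}
Write $y^s=q-C^s(t)$. Along a curve of slice $s$, the derivative of $y^s$ consists of all terms but the first. We call $\eta(1+w)$ the \emph{background}. Over $[0,2m+1]$ it contributes less than $1/4$.

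For $X\subseteq\{1,\dots,h\}$ put $y_X=\sum_{j\in X}b_j^+$. Since $B>K$, these are $2^h$ distinct multiples of $8$. Let $\beta$ be continuous, supported in $W$, with $0\le\beta\le4$ and integral $1$. Let $\zeta$ be Lipschitz, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$. In \emph{instance $X$} we keep $\sigma^-$, and subtract from $\sigma^+$ the \emph{discount}
\[
\beta(t)\,\zeta(y^+-y_X).
\]
By (c) all slopes are at least $\eta$, and Lemma \ref{lem:field} applies with $a=w$.

The terms with coefficient $2L$ lift a curve from $(0,0)$ above $q=L$. So individual rationality implies that nobody pays more than $2m+\eta$, and that for $j\le2h$ type $\omega_j+\eta$ pays at most $2j+1+\eta$. Put
\[
V=\frac{m(m+1)+h}{m}.
\]

\medskip\noindent{\bf Step 2: In instance $X$ some menu earns at least $V-\eta$.}
Let $S=X\cup\{h+j\mid 1\le j\le h,\ j\notin X\}$. Then $|S|=h$ and $\sum_{j\in S}\alpha_j=K$. Put $p_j=2j+[j\in S]$ for $1\le j\le m$, and $z_0^\pm=(0,0)$. For $1\le j\le2h$, follow the $\omega_{j-1}$-curve of slice $s$ from $z_{j-1}^s$ to the price $p_j$ if $s=+$, and to the price $p_j-\eta$ if $s=-$. Call the end point $z_j^s$.

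In step $j$ the only term with $\pi$ that can act is $b_j^s\pi(t-2j)$. It acts in full if $j\in S$, and otherwise not at all. Step $h+1$ of slice $+$ enters $W$ with $y^+$ equal to $y_X$ plus the background so far. On $W$ it stays in $[y_X-1,y_X+\frac14]$, so it receives a discount of exactly $1$. Hence, up to added backgrounds between $0$ and $1/4$,
\begin{equation}\label{levels}
y^+(z_j^+)=\sum_{i\in S,\,i\le j}b_i^+-[j>h],\qquad y^-(z_j^-)=\sum_{i\in S,\,i\le j}b_i^-.
\end{equation}
Continue along the $\omega_{2h}$-curves to the price $2m$. There $y^+\le hB+K-\frac34$ and $y^-\le hB-K+\frac14$, so $q<L$ in both slices. Put $z_m^\pm=(2m,L)$. Then $z_0^s,\dots,z_m^s$ is a chain in slice $s$ with types $\omega_0,\dots,\omega_{m-1}$.

Offer all bundles of both chains. For $1\le i\le2h$, the two levels in \eqref{levels} differ by at most $2K+2$. By (a), $y^s(z_i^{-s})\le y^s(z_i^s)-1$. Between the prices $p_i-\eta$ and $p_i$ only the background acts on $y^s$. So every type of slice $s$ prefers $z_i^s$ to $z_i^{-s}$. By \eqref{sc}, a type $w<\omega_{j-1}$ of slice $s$ strictly prefers $z_j^s$ to each $z_i^s$ with $i<j$. She therefore pays at least $p_j-\eta$. The revenue is at least $\frac1m\sum_jp_j-\eta=V-\eta$.

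\medskip\noindent{\bf Step 3: A menu earns $V-1/(8m)$ or more in at most one instance $X$.}
Suppose $M$ does so in instance $X$. Break ties in favour of the dearer bundle. For $1\le j\le m$, now let $z_j^s=(t_j^s,q_j^s)$ be the choice of type $\omega_j+\eta$ of slice $s$, and put $z_0^s=(0,0)$. Both coordinates are non-decreasing in $j$. Define
\[
S^s=\{1\le j\le2h\mid t_j^s>2j+\eta\},\qquad d_j^s=2j+[j\in S^s]+\eta-t_j^s.
\]
By Step 1, $d_j^s\ge0$.

We first bound $|S^+\cup S^-|$. Let $j\in S^s$. Type $\omega_j+\eta$ of slice $s$ weakly prefers $z_j^s$ to both $z_{j-1}^+$ and $z_{j-1}^-$, whose prices are below $2j$. Her curves rise by at least $b_j^s\ge B-K$ over $[2j,2j+\eta]$. Thus $\max\{q_j^+,q_j^-\}$, which is non-decreasing in $j$, rises by at least $B-K$ at each $j\in S^+\cup S^-$. It never exceeds $L$. Hence $|S^+\cup S^-|\le h$.

Next we use the revenue. The types of slice $s$ in $[\omega_j+\eta,\omega_{j-1}]$ pay at most $t_j^s$. The types outside these intervals have probability $m\eta$. Therefore
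\[
V-\frac1{8m}\ \le\ \frac1{2m}\sum_{s,j}t_j^s+m(2m+1)\eta.
\]
Since $2m^2(2m+1)\eta+2m\eta<1/4$, this gives
\[
0\ \le\ \sum_{s,j}d_j^s\ <\ |S^+|+|S^-|-2h+\tfrac12.
\]
It follows that $S^+$ and $S^-$ are the same set $S$, that $|S|=h$, and that $t_m^s>2m-\frac12$. By (b), $y^s(z_m^s)\le L-c^s$.

Finally we trace a path from $(0,0)$ to $z_m^s$ in each slice. For each $j$, follow the $(\omega_j+\eta)$-curve from $z_{j-1}^s$ to the price $t_j^s$, and then jump to $z_j^s$. No jump is downward, because this type weakly prefers $z_j^s$. Along the path $y^s$ starts at $0$, and it gains at least $b_j^s$ over $[2j,2j+\eta]$ for each $j\in S$. It can decrease only through the discount, which acts on $W$, in slice $+$, and by at most $1$ in total.

In slice $-$ we obtain $hB-\sum_{j\in S}\alpha_j\le hB-K+\frac12$. So $\sum_{j\in S}\alpha_j\ge K$ by integrality, and
\[
\sum_{j\in S}b_j^+\ \ge\ hB+K\ >\ L-c^+.
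\]
Hence the discount acts at some point of the path in slice $+$. At this point $t\in W$ and $|y^+-y_X|<2$. Let $X'=S\cap\{1,\dots,h\}$. The path before this point gives $y^+\ge y_{X'}-1$. The path after it gives
\[
y^+-1+\sum_{j\in S,\,j>h}b_j^+\ \le\ L-c^+\ <\ \sum_{j\in S}b_j^+,
\]
that is, $y^+<y_{X'}+1$. Thus $|y_X-y_{X'}|<3$, and so $X=X'=S^-\cap\{1,\dots,h\}$. Slice $-$ is the same in all instances, so $S^-$ depends only on $M$. This proves Step 3.

\medskip\noindent{\bf Step 4: Counting the queries.}
In our units the permitted loss is $(2m+1)\eps\le1/(9m)$. By Step 2, a successful menu earns at least $V-\eta-1/(9m)\ge V-1/(8m)$.

Fix the random choices of the algorithm and run it on the reference slopes. Along a reference curve of slice $+$, the level $y^+$ varies by at most $\eta$ over $W$. So the curve meets the support of the discount for at most one $X$. By Remark \ref{rem:same}, the run on instance $X$ is identical for all but at most $Q$ sets $X$. By Step 3, the output of this run is successful for at most one $X$. For a uniformly random $X$ the probability of success is therefore at most $(Q+1)/2^h$. Hence $Q\ge\frac23\,2^h-1$.\hfill$\square$

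\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adler, R. (1946): ``A Study of Locking Phenomena in Oscillators,'' \emph{Proceedings of the IRE}, 34, 351--357.

Babaioff, M., S. Dobzinski and S. Ron (2023): ``On the Computational Complexity of Mechanism Design in Single-Crossing Settings,'' arXiv:2305.13247.

Balcan, M.-F., T. Pagare and K. Singh (2026): ``Learning to Price with Persuasion,'' arXiv:2608.16699.

Chen, J., B. Li, Y. Li and P. Lu (2018): ``Bayesian Auctions with Efficient Queries,'' arXiv:1804.07451.

Goswami, M. P. (2024a): ``Strategy-proof Selling: a Geometric Approach,'' arXiv:2406.12279.

Goswami, M. P. (2024b): ``Approximate Revenue from Finite Range Mechanisms,'' arXiv:2412.08342.

Goswami, M. P. (2024c): ``Optimal Strategy-proof Mechanisms on Single-crossing Domains,'' arXiv:2412.11113.

Guesnerie, R. and J.-J. Laffont (1984): ``A Complete Solution to a Class of Principal-Agent Problems with an Application to the Control of a Self-Managed Firm,'' \emph{Journal of Public Economics}, 25, 329--369.

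Hammersley, J. M. (1960): ``Monte Carlo Methods for Solving Multivariable Problems,'' \emph{Annals of the New York Academy of Sciences}, 86, 844--874.

Ibarra, O. H. and C. E. Kim (1975): ``Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems,'' \emph{Journal of the ACM}, 22, 463--468.

Jin, Y., W. Tang, Y. Wang and M. Zhang (2026): ``Query-Sample Tradeoffs for Revenue Maximization,'' arXiv:2611.31982.

Kazumura, T., D. Mishra and S. Serizawa (2020): ``Mechanism Design without Quasilinearity,'' \emph{Theoretical Economics}, 15, 511--544.

Kellerer, H., U. Pferschy and D. Pisinger (2004): \emph{Knapsack Problems}, Springer.

Kleinberg, R. and T. Leighton (2003): ``The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions,'' \emph{Proceedings of FOCS}, 594--605.

Liu, Y., M. Ma and M. Xiao (2026): ``Two-Sided Screening in Quality-Differentiated Markets,'' arXiv:2611.06097.

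Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

N\"oldeke, G. and L. Samuelson (2018): ``The Implementation Duality,'' \emph{Econometrica}, 86, 1283--1324.

Paes Leme, R., B. Sivan, Y. Teng and P. Worah (2021): ``Pricing Query Complexity of Revenue Maximization,'' arXiv:2111.03158.

Rote, G. and R. F. Tichy (1996): ``Quasi-Monte-Carlo Methods and the Dispersion of Point Sequences,'' \emph{Mathematical and Computer Modelling}, 23, 9--23.

\endgroup
\end{document}
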